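# Tight Backup Complexity of Stochastic Games: Two Players Are Harder Than One

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration solves a discounted zero-sum stochastic game with $\tilde O(H)$ Bellman backups, where $H=1/(1-\gamma)$. This rate is known to be optimal for methods whose iterates stay in the span of earlier residuals. We determine the optimal rate over all randomized algorithms with access to action-value backups: it is $\tilde\Theta(H^{2/3})$. The main result is the lower bound, which allows exact real arithmetic and holds on turn-based games with polynomially many states. It shows that $k$ backups made in $q$ adaptive rounds must satisfy $q\sqrt k=\tilde\Omega(H)$. We also find the optimal trade-off between backups and samples from a generative model. Finally, we show that $\tilde O(\sqrt H)$ backups suffice when there is one player. A second player therefore makes planning polynomially harder, although it does not change the minimax sample complexity.

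## 1 Introduction

Zero-sum stochastic games model sequential decisions against an opponent. They arise in competitive reinforcement learning (Littman, 1994), in planning under model uncertainty (Iyengar, 2005), and in complexity theory (Condon, 1992). The basic operation for solving them is the *backup*, which takes an estimate of the value function and computes the one-step lookahead value of every action. A backup is a sweep over the whole model, so the number of backups is a natural measure of cost.

The value iteration of Shapley (1953) needs about $H$ backups to halve its error. Goyal and Grand-Clément (2023) and Lee and Ryu (2023) showed that momentum, anchoring and related schemes cannot improve this dependence on $H$ in the worst case. Their lower bounds assume that each iterate is a linear combination of earlier iterates and residuals. They leave open how many backups an unrestricted algorithm needs.

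They also leave open whether the opponent costs anything, since their hard instances involve no opponent. Markov decision processes (MDPs) and games have the same rate within the span class. They also have the same minimax sample complexity, up to logarithms, under a generative model (Azar et al., 2013; Sidford et al., 2020).

We answer both questions. The table gives the number of backups needed for constant accuracy, up to logarithmic factors.

| | Backups only | With $m\le H^2$ samples per state–action pair |
|---|---|---|
| Games, value iteration | $O(H)$ | $O(H)$ |
| MDPs, Jin et al. (2025) | | $O(H/\sqrt m)$ |
| **Games, Theorems 1–3** | $\Theta(H^{2/3})$ | $\Theta(\min\{H^{2/3},H/\sqrt m\})$ |
| MDPs, Theorem 4 | $O(\sqrt H)$ | $O(1+\min\{\sqrt H,H/m\})$ |

**Contributions.** ① We give a randomized algorithm that solves any stochastic game with $\tilde O(H^{2/3})$ backups. ② We prove a matching lower bound for all randomized algorithms, using a two-player gadget that turns a small bias in one transition distribution into a constant difference in value. ③ We determine the optimal trade-offs between backups, rounds and samples. ④ We show that MDPs admit polynomially better trade-offs, which separates one player from two.

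## 2 Related Work

The lower bounds of Goyal and Grand-Clément (2023) and Lee and Ryu (2023) use a chain along which information advances one state per backup, in the manner of Nesterov (2004). Goyal and Grand-Clément also obtain a $\sqrt H$ rate for evaluating a policy whose chain is reversible. We assume neither a span condition nor any spectral structure.

The closest work is that of Jin et al. (2025), which builds on variance-reduced value iteration (Sidford et al., 2018; Jin et al., 2024). For MDPs they show that $\tilde O(H/h)$ backups and $\tilde O(h^2)$ samples per pair suffice. Our Theorem 1 follows their scheme of solving shorter-horizon subproblems with reused samples. Such subproblems also appear in Efroni et al. (2018), and reusing randomness after random rounding goes back to Saks and Zhou (1999). We check that the scheme applies to games, and we manufacture its samples from backups. The sampler is a variant of precision sampling from the streaming literature (Andoni et al., 2011; Jowhari et al., 2011; Jayaram and Woodruff, 2018). We then prove that the trade-off of Jin et al. is optimal for games when $h\ge H^{1/3}$, and that it is not optimal for MDPs.

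Our lower bound uses pointer chasing (Nisan and Wigderson, 1993), the difficulty of detecting a correlation of order $1/\sqrt N$ from a short sketch (Indyk and Woodruff, 2003), and Gaussian conditioning for adaptive matrix–vector queries (Simchowitz et al., 2018). Evaluating a Boolean circuit by a game is classical (Chandra et al., 1981). The new ingredient is the amplifier of Lemma 1, which lets a discounted game chain many correlation tests without losing the signal.

## 3 Stochastic Games and Backups

A game has $S\ge2$ states and $D$ state–action pairs. It has rewards $r\in[-1,1]^D$, a row-stochastic matrix $P\in\mathbb R^{D\times S}$, and a discount $\gamma=1-1/H$ with $H\ge2$. Its value $V^*$ is the fixed point of
$$TV=\operatorname{val}(r+\gamma PV).$$
In a *turn-based* game, $\operatorname{val}$ takes the maximum over actions at the states of player Max and the minimum at the states of player Min. In an MDP, every state belongs to Max. With simultaneous moves, an action is a pair of moves and $\operatorname{val}$ is the value of a matrix game. In every case $\operatorname{val}$ is nonexpansive in the sup norm, written $\|\cdot\|$.

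The algorithm knows $\gamma$ and $\operatorname{val}$. A **backup** is a query $V\in\mathbb R^S$, answered exactly by $r+\gamma PV\in\mathbb R^D$. The query $V=0$ reveals $r$, so a backup is equivalent to a product $PV$. A **round** is a set of backups chosen before any of their answers is seen. A **sample** for a pair $(s,a)$ is an independent draw from the corresponding row of $P$. All other computation is free.

The algorithm must output $\hat V$ with $\|\hat V-V^*\|\le\varepsilon$ with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1)$. The notation $\tilde O$ hides fixed powers of $\Lambda=\log(2DH/(\varepsilon\delta))$.

## 4 Improved Rates by Reusing Old Backups

Suppose that we have $m$ draws from every row of $P$, and let $\hat P$ be the empirical transition matrix. For an operator $W\mapsto\operatorname{val}(b+\beta PW)$ and a current estimate $V$, the **model step** returns the solution $V'$ of
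$$V'=\operatorname{val}\big(b+\beta PV+\beta\hat P(V'-V)\big).\tag{1}$$
This costs one backup. If $\beta\le1-1/h$, then $m=\tilde O(h^2)$ draws suffice to halve the error.

A problem of horizon $H$ reduces to $\tilde O(H/h)$ problems of horizon $h$, and the same draws can serve many of them. The draws themselves can be decoded from backups of random vectors.

**Theorem 1 (Upper bound for games).** *For every $h\in[1,H]$, a randomized algorithm solves every stochastic game with $\tilde O(H/h)$ backups and $\tilde O(h^2)$ samples per pair. The samples can be replaced by one initial round of $\tilde O(h^2)$ backups. In particular, $\tilde O(H^{2/3})$ backups suffice without samples.*

The proof is in Appendix B. The theorem shows that the span condition in the earlier lower bounds cannot be dropped. The next section shows that its exponent cannot be improved.

## 5 Lower Bounds for All Randomized Algorithms

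**Theorem 2 (Tight lower bound for games).** *Let $H$ exceed an absolute constant, and let $q,k\ge1$ satisfy*
$$q\sqrt k\le H/\ln^6H.$$
*Consider any randomized algorithm that makes at most $k$ backups in at most $q$ rounds. There is a turn-based game, with at most $H^6$ states and at most two actions per state, on which*
$$\Pr\big[\|\hat V-V^*\|\le1/4\big]<2/3.$$
*In particular, more than $H^{2/3}/\ln^4H$ backups are necessary.*

The last statement is the case $q=k$. On games of this size and at constant accuracy, the factors hidden in Theorem 1 are powers of $\log H$, so the two theorems match. Theorem 1 also attains $q\sqrt k=\tilde O(H)$ for every $h\ge H^{1/3}$.

The construction stores bits in values. We say that a state $x$ **carries** the bit $\sigma\in\{\pm1\}$ **with strength** $a$ if $\sigma V^*(x)\ge a$.

**Lemma 1 (Amplifier).** *Let $p$ be a distribution on states $x_1,\dots,x_I$. Let $\kappa\in(0,1]$ and an integer $R\ge1$ satisfy $2^{-R}\kappa\ge8/H$. One can add $O(RI)$ states, including an output state, with the following properties.*

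1. *Only $R$ transition rows depend on $p$. Each is a fixed mixture of a point mass and a copy of $p$ placed on $I$ new states reserved for that row.*
2. *Suppose that each $x_i$ carries $\sigma_i$ with strength $a\in[1/2,1]$, and that $\sigma\sum_ip_i\sigma_i\ge\kappa$ for some $\sigma\in\{\pm1\}$. Then the output carries $\sigma$ with strength $a-2^{-R}$.*

**Proof Sketch.** The amplifier repeatedly draws $i\sim p$. Max then either pays $u$, or claims that $\sigma_i=+1$ and asks to be paid $u$. Min can challenge a claim by moving the game to $x_i$. The threat of a challenge makes each repetition worth about $u\sigma_i$, so the game can consult its inputs many times without leaving the loop.

The threat is effective only while the value of the loop lies in $[-(a-u),a-u]$. A large stake thus builds the signal quickly but loses strength, and a small stake is slow. We put loops with stakes $1/2,1/4,\dots,2^{-R}$ in series. Each closes half of the remaining gap in $O(1/\kappa)$ repetitions. One amplifier then loses only about $1/(\kappa H)$ in strength, and about $\kappa H$ amplifiers can be chained.

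Each stage of the chain tests a few hidden distributions on $2N$ points against a sign pattern selected by the previous stage. We take $N=\tilde O(k)$ and $\kappa\approx1/\sqrt N$. Then $k$ backups reveal little about a stage until its pattern is known. The algorithm advances one stage per round, and there is room for about $H/\sqrt N$ stages. Appendix C gives the full proofs of Lemma 1 and Theorem 2. $\square$

### 5.1 Lower Bound in the Access Model of Jin et al. (2025)

The same games remain hard when samples are available.

**Theorem 3 (Tight trade-off between backups and samples).** *The conclusion of Theorem 2 holds for every randomized algorithm that uses at most $q\ge0$ backups and at most $m\ge1$ samples from each pair, provided that*
$$(q+1)\sqrt{q+m}\le H/\ln^9H.$$

The proof is in Appendix D. Together with Theorem 1, this gives the rate $\min\{H^{2/3},H/\sqrt m\}$. In particular, solving games with polylogarithmically many backups requires $\tilde\Omega(H^2)$ samples per pair.

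## 6 One Player Is Easier

The amplifier needs one player to make claims and another to challenge them. The next result shows that no MDP can replace it.

**Theorem 4 (Upper bound for MDPs).** *For every $h\in[1,H]$, a randomized algorithm solves every MDP with $\tilde O(H/h)$ backups and $\tilde O(h)$ samples per pair. The samples can be replaced by one initial round of $\tilde O(h)$ backups. In particular, $\tilde O(\sqrt H)$ backups suffice without samples.*

With one player, an estimate with a small Bellman residual has an error that is nearly a submartingale under optimal play. A bounded submartingale has bounded total variance, so the model step needs fewer draws. With two players the error can drift in opposite directions at their respective states, and this argument fails. The proof is in Appendix E.

The separation is largest when $\tilde O(H)$ samples per pair are available. MDPs then need polylogarithmically many backups, while games need $\tilde\Omega(\sqrt H)$.

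## 7 Conclusion

The randomized backup complexity of discounted stochastic games is $\tilde\Theta(H^{2/3})$. It is polynomially smaller than the cost of value iteration and polynomially larger than the cost of solving MDPs. The same construction gives the optimal use of adaptive rounds and of samples.

## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM*, 1981.
- A. Condon. The complexity of stochastic games. *Information and Computation*, 1992.
- Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.
- V. Goyal, J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023. arXiv:1905.09963.
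- P. Indyk, D. Woodruff. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- H. Jowhari, M. Sağlam, G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
- J. Lee, E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023. arXiv:2305.16569.
- M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*, 1994.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
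- M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.
- L. S. Shapley. Stochastic games. *PNAS*, 1953.
- A. Sidford, M. Wang, X. Wu, Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.
- A. Sidford, M. Wang, L. F. Yang, Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

## A Auxiliary Lemmas and Technical Results

A **table of size $m$** contains $m$ i.i.d. draws from each row of $P$. Draws from different rows of one table may be arbitrarily dependent. Different tables are always independent.

**Lemma 2 (Tables from backups).** *For $\iota\ge1$, one round of $O((m+\iota)\log^3S)$ backups produces an output that agrees with a table of size $m$, except with probability $De^{-\iota}$.*

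**Proof.** Let $d=\lceil\log_2S\rceil$. In one trial, draw independent uniform states $I_j$ and independent uniform $U_j\in(0,1)$, for $j=0,\dots,S-1$. Multiply $P$ by the vector $\sum_je_{I_j}/U_j$. For each binary digit $i\le d$, also multiply by the same sum restricted to those $j$ whose $i$th digit is $1$.

Fix a row $p$ and put $a_j=p(I_j)/U_j$. For this row we observe $y=\sum_ja_j$ and the $d$ restricted sums $y_i$. Let $j^*$ have $i$th digit $1$ exactly when $y_i>y/2$. Accept and output $I_{j^*}$ if
$$y-\sum_{i\le d}\min\{y_i,y-y_i\}\ge1.$$
Every $j\ne j^*$ differs from $j^*$ in some digit, so its mass is counted in the subtracted sum. Hence acceptance implies that $j^*$ is a valid index and $a_{j^*}\ge1$.

For $x\ge1$, the joint density of $(I_j,a_j)$ at $(s,x)$ is $p(s)/(Sx^2)$. Thus, conditionally on the whole vector $a$, each $I_j$ with $a_j\ge1$ has law $p$. Acceptance and $j^*$ are functions of $a$, so an accepted output has law exactly $p$.

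It remains to bound the acceptance probability. Direct integration gives
$$\Pr[a_j\ge16d^2]=\frac1{16d^2S},\qquad \mathbb E\min\{a_j,8d\}=\frac1S\sum_sp(s)\Big(1+\ln\frac{8d}{p(s)}\Big)\le\frac{1+\ln(8dS)}S\le\frac{4d}S.$$
By Markov's inequality, $\sum_{l\ne j}a_l\le8d$ with probability at least $1/2$, independently of $a_j$. If also $a_j\ge16d^2$, then $j^*=j$ and the trial accepts. These events are disjoint for different $j$, so the acceptance probability is at least $1/(32d^2)$.

Run $\lceil64d^2\max\{m,4\iota\}\rceil$ independent trials. By Chernoff's bound, a given row has fewer than $m$ acceptances with probability at most $e^{-\iota}$. The first $m$ acceptances of each row in an infinite sequence of trials form a table. A union bound over rows finishes the proof. $\square$

Write $T_{b,\beta}W=\operatorname{val}(b+\beta PW)$ for any $b\in\mathbb R^D$ and $\beta\in[0,1)$.

**Lemma 3 (Shortening the horizon).** *Let $T=T_{b,\beta}$ have fixed point $V^*$. For a vector $V$ and $h\ge1$, define*
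$$T^{V,h}W=T\big(V/h+(1-1/h)W\big).$$
*Then $T^{V,h}=T_{b',\beta'}$, where $\beta'\le1-1/h$ and $b'$ is computable with one backup. Its fixed point $W^\circ$ satisfies*
$$\|W^\circ-V^*\|\le\frac{\|V-V^*\|}{1+h(1-\beta)}.$$
*Moreover, $\|TW-T^{V,h}W\|\le\|W-V\|/h$ for all $W$.*

**Proof.** Take $b'=b+(\beta/h)PV$ and $\beta'=\beta(1-1/h)$. Since $T$ is a $\beta$-contraction,
$$\|W^\circ-V^*\|\le\frac\beta h\|V-V^*\|+\beta'\|W^\circ-V^*\|.$$
Rearranging gives the first bound. The second also follows from contraction. $\square$

An **$h$-halver** is a procedure that uses backups and a set of tables, whose number and sizes do not depend on its input. For each fixed input $(b,\beta,V)$ with $\beta\le1-1/h$, it halves the distance from $V$ to the fixed point of $T_{b,\beta}$, except with probability $\delta'$ over the tables.

The next lemma is a version of the sample-reuse argument of Jin et al. (2025).

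**Lemma 4 (Reuse).** *Let $h\in[1,H]$. Suppose that an $h$-halver uses $B\ge1$ backups and has $\delta'\le e^{-C\Lambda}$, for a sufficiently large absolute constant $C$. Then the game can be solved with $O(B\Lambda^2H/h)$ backups and $O(\Lambda^2)$ independent sets of tables.*

**Proof.** We describe an epoch that starts from $V_0$ with a known bound $\|V_0-V^*\|\le u$ and ends with the bound $u/2$. Starting from $V_0=0$ and $u=H$, we need $\lceil\log_2(H/\varepsilon)\rceil$ epochs. Each uses fresh randomness.

Let $n=\lceil2H/h\rceil$ and $\tau=u/(4n)$. Draw independent uniform shifts $\omega_1,\dots,\omega_n\in[0,1)$. Define an ideal sequence as follows. Let $W_t$ be the fixed point of $T^{V_{t-1},h}$. Obtain $V_t$ by rounding each coordinate of $W_t$ down to the grid $\tau(\mathbb Z+\omega_t)$. Lemma 3 gives
$$\|V_t-V^*\|\le(1+h/H)^{-t}u+t\tau.$$
Since $1+x\ge2^x$ on $[0,1]$, we have $\|V_n-V^*\|\le u/2$. We also have $\|V_{t-1}-W_t\|\le3u$ for all $t\le n$.

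The algorithm draws $J$ sets of tables. At each step $t$ it approximates $W_t$ by $J$ successive calls to the halver, starting at its current iterate, and then rounds. The $i$th call always uses the $i$th set.

The ideal sequence is independent of the tables. So when the calls start from the ideal $V_{t-1}$, their result is within $3u2^{-J}$ of $W_t$, except with probability $J\delta'$. Also, $W_t$ is independent of $\omega_t$. Hence some coordinate of $W_t$ lies within $3u2^{-J}$ of the grid with probability at most $24Sn2^{-J}$.

If neither event occurs for any $t$, induction shows that the algorithm reproduces the ideal sequence. The epoch therefore fails with probability at most $nJ\delta'+24Sn^2\,2^{-J}$. Taking $J=O(\Lambda)$ makes the total over all epochs at most $\delta$. $\square$

## B Proof of Theorem 1

Fix $(b,\beta,V)$ with $\beta\le1-1/h$, and let $W^\circ$ be the fixed point of $T_{b,\beta}$. Let $V'$ solve (1). Subtracting the two fixed-point equations and using nonexpansiveness of $\operatorname{val}$ gives
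$$\|V'-W^\circ\|\le\beta\|V'-W^\circ\|+\|(\hat P-P)(W^\circ-V)\|.$$
The vector $W^\circ-V$ is fixed. Apply Hoeffding's inequality to each row and take a union bound. Except with probability $2De^{-\iota}$,
$$\|V'-W^\circ\|\le h\sqrt{2\iota/m}\,\|V-W^\circ\|.$$
So with $m=\lceil8h^2\iota\rceil$, the model step is an $h$-halver that uses one backup and one table.

Take $\iota=O(\Lambda)$ large enough. Lemma 4 gives $O(\Lambda^2H/h)$ backups and $O(\Lambda^3h^2)$ samples per pair. By Lemma 2, all the tables can instead be generated in one round of $O(\Lambda^6h^2)$ backups, with an independent seed for each table. Setting $h=H^{1/3}$ gives the last claim. $\square$

## C Proof of Lemma 1 and Theorem 2

### C.1 The amplifier

Let $o_0$ be an absorbing state with reward $0$, and put $\eta=\kappa/4$. For $j=1,\dots,R$, let $u_j=2^{-j}$ and add the following states.

- The loop state $o_j$ has one action, with reward $0$. It moves to $o_{j-1}$ with probability $\eta$, and to $y_{j,i}$ with probability $(1-\eta)p_i$.
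- At $y_{j,i}$, Max moves either to $o_j$ with reward $-u_j$, or to $y'_{j,i}$ with reward $0$.
- At $y'_{j,i}$, Min moves either to $o_j$ with reward $u_j$, or to $x_i$ with reward $0$.

The output is $o_R$. Property 1 is immediate, and the values of the existing states do not change.

For Property 2, we show by induction that $\sigma V^*(o_j)\ge a-2^{-j}$. This holds for $j=0$ because $a\le1$. For $j\ge1$, write $u=u_j$ and $\theta=a-u\in[0,1]$. The induction hypothesis reads $\sigma V^*(o_{j-1})\ge\theta-u$.

By the Bellman equations, $V^*(o_j)$ is the fixed point of the nondecreasing contraction
$$F(v)=\gamma\Big[\eta V^*(o_{j-1})+(1-\eta)\sum_ip_iY_i(v)\Big],$$
where
$$Y_i(v)=\max\Big\{\gamma v-u,\ \min\{\gamma^2V^*(x_i),\ \gamma u+\gamma^2v\}\Big\}.$$
Using $\gamma^2\ge1-2/H$ and $\theta+u=a\le1$, we obtain four bounds:
$$\begin{aligned}
\sigma_i=+1:&\quad Y_i(\theta)\ge\gamma^2a\ge\theta+u-\tfrac2H, & Y_i(-\theta)&\le u-\gamma^2\theta\le-\theta+u+\tfrac2H,\\
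\sigma_i=-1:&\quad Y_i(\theta)\ge\gamma\theta-u\ge\theta-u-\tfrac2H, & Y_i(-\theta)&\le-\gamma^2a\le-\theta-u+\tfrac2H.
\end{aligned}$$
Together they say that $\sigma Y_i(\sigma\theta)\ge\theta+u\sigma\sigma_i-2/H$. Therefore
$$\sigma F(\sigma\theta)\ge\gamma\Big[\theta-\eta u+(1-\eta)u\kappa-\frac2H\Big]\ge\gamma\Big[\theta+\frac{u\kappa}2-\frac2H\Big]\ge\gamma\Big[\theta+\frac2H\Big]\ge\theta.$$
The last two steps use $u\kappa\ge8/H$, $\theta\le1$ and $H\ge2$. Iterating the monotone map $F$ from $\sigma\theta$ now gives $\sigma V^*(o_j)\ge\theta$. This proves Lemma 1. $\square$

### C.2 The hard games

**Parameters.** Put
$$L=q+1,\quad R=\lceil\log_2(4L)\rceil,\quad n=\lceil3\log_2H\rceil,\quad K=2^n,\quad M=4\sqrt{\ln H},$$
$$\rho=\frac1{80nM^2},\qquad k'=2nRk,\qquad N=\Big\lceil\frac{8nk'}{\rho^4}\Big\rceil,\qquad\kappa=\frac1{3\sqrt N}.$$
Then $N=O(k\ln^{11}H)$. For large $H$, the hypothesis $q\sqrt k\le H/\ln^6H$ gives
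$$192L\sqrt N\le H.\tag{2}$$
Since $1/(8L)<2^{-R}\le1/(4L)$ and $\sqrt N\ge n$, it follows that
$$2^{-R}\kappa\ge8/H,\qquad L\,(2^{-R}+2n/H)\le1/2.\tag{3}$$

**A code.** Call the elements of $\{\pm1\}^n$ *words*. Fix a map $c$ from words to $\{\pm1\}^N$ such that the unit vectors $\bar c(z)=c(z)/\sqrt N$ satisfy
$$\langle\bar c(z),\bar c(z')\rangle^2\le4n/N\qquad\text{for }z\ne z'.\tag{4}$$
By Hoeffding's inequality, a uniformly random map violates (4) with probability at most $K^2e^{-2n}<1$. So such a map exists.

**Hidden data.** Fix a public word $z_0$. Draw independent uniform words $z_1,\dots,z_L$ and independent vectors $\xi_{\ell,j}\sim\mathcal N(0,I_N)$. Set
$$g_{\ell,j}=\xi_{\ell,j}+2Mz_{\ell,j}\,\bar c(z_{\ell-1}),\qquad \ell\le L,\ j\le n.$$
Let $\mathcal G$ be the event that all coordinates of all $\xi_{\ell,j}$, and all products $\langle\xi_{\ell,j},\bar c(z_{\ell-1})\rangle$, are at most $M$ in absolute value. Since $e^{-M^2/2}=H^{-8}$, (2) gives $\Pr[\mathcal G]=1-o(1)$ as $H\to\infty$. On $\mathcal G$,
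$$\|g_{\ell,j}\|\le3M,\qquad z_{\ell,j}\langle g_{\ell,j},\bar c(z_{\ell-1})\rangle\ge M.\tag{5}$$

**Stages.** Start with two constant states of values $+1$ and $-1$. Each pays its value and moves to a zero-reward absorbing state. These carry all the bits $\pm z_{0,j}$ with strength $1$.

Stage $\ell$ takes states carrying the $2n$ bits $\pm z_{\ell-1,j}$ and produces states carrying the $2n$ bits $\pm z_{\ell,j}$. It has two parts.

The first part is a public circuit. Suppose that two states carry $\sigma$ and $\sigma'$ with strength $a\ge0$. A Max state that chooses between them at zero reward carries $\max\{\sigma,\sigma'\}$ with strength $\gamma a$. A Min state likewise carries $\min\{\sigma,\sigma'\}$.

For each word $z$, use a binary tree of Min states to test whether $z_{\ell-1}=z$. For each $i\le N$ and each sign, use a binary tree of Max states over the tests with $\pm c_i(z)=1$. If there is no such word, use the constant $-1$. The resulting states $x_i^\pm$ carry $\pm c_i(z_{\ell-1})$. The total depth is at most $2n$, so a strength $a\le1$ drops by at most $2n/H$.

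The second part has $2n$ amplifiers, one for each vector $g=\pm g_{\ell,j}$. The amplifier for $g$ has the $2N$ inputs $x_i^\pm$ and the distribution
$$p_i^\pm=\frac1{2N}\Big(1\pm\frac{g_i}{3M}\Big).$$
On $\mathcal G$ this is a probability distribution. The mean of the input bits under it is $\langle g,\bar c(z_{\ell-1})\rangle/(3M\sqrt N)$. By (5), this mean has sign $\pm z_{\ell,j}$ and magnitude at least $\kappa$.

By Lemma 1 and (3), all strengths stay at least $1/2$ through the $L$ stages. So on $\mathcal G$ there is a fixed state $x_{\rm out}$ with
$$z_{L,1}V^*(x_{\rm out})\ge1/2.\tag{6}$$
The number of states is $O(L(nK+NK+nRN))=O(H^5)$. Each state has at most two actions, and all rewards lie in $[-1,1]$.

### C.3 What the backups reveal

We show that any algorithm with the stated budget guesses $z_{L,1}$ with probability at most $0.55+o(1)$. By (6), this proves the theorem.

Fix the algorithm's random seed. Outside $\mathcal G$ we answer backups by the same linear formulas, and let the algorithm behave arbitrarily, within its budget, on answers that no game could produce. We therefore never need to condition on $\mathcal G$.

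Only $2nR$ rows of each stage are hidden. The entry of a backup at such a row is a known number plus $\langle w,g_{\ell,j}\rangle$, where $w\in\mathbb R^N$ is determined by the query. Let $\Pi_\ell^t$ be the orthogonal projection onto the span of all these vectors $w$ for stage $\ell$ in rounds $1,\dots,t$. Its rank is at most $k'$.

We strengthen the oracle. After round $t$ it reveals $\Pi_\ell^tg_{\ell,j}$ for all $\ell$ and $j$, and it also reveals $z_t$. Let $\mathcal F_t$ be the information revealed so far. The projections $\Pi_\ell^{t+1}$ are $\mathcal F_t$-measurable.

**The posterior.** For each stage, extend an orthonormal basis of the queried subspace at every round. Condition on all the words and on the earlier answers. By induction on rounds, the components of the $\xi_{\ell,j}$ orthogonal to the previously queried subspaces are independent standard Gaussians. Hence, for the new basis vectors $e$, the observations $\langle e,g_{\ell,j}\rangle$ are independent with laws
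$$\mathcal N\big(2Mz_{\ell,j}\langle e,\bar c(z_{\ell-1})\rangle,\,1\big).$$
Multiplying these densities and applying Bayes' rule gives
$$\Pr[z_{t+1},\dots,z_L\mid\mathcal F_t]\ \propto\ \prod_{\ell>t}\mathcal L_\ell^t(z_{\ell-1},z_\ell),\tag{7}$$
where
$$\ln\mathcal L_\ell^t(z,z')=\sum_{j\le n}\Big(2Mz'_j\langle\Pi_\ell^t\bar c(z),g_{\ell,j}\rangle-2M^2\|\Pi_\ell^t\bar c(z)\|_2^2\Big).$$

Call $z$ **light** for stage $\ell$ at time $t$ if $\|\Pi_\ell^t\bar c(z)\|_2\le\rho$, and **heavy** otherwise.

**Few words are heavy.** Suppose that $\nu\ge1$ words are heavy for a given stage and time, with projection $\Pi$. Let $\Sigma$ be the sum of $\bar c(z)\bar c(z)^\top$ over these words. By (4),
$$\nu^2\rho^4\le\operatorname{tr}(\Pi\Sigma)^2\le\|\Pi\|_F^2\|\Sigma\|_F^2\le k'\Big(\nu+\frac{4n\nu^2}N\Big)\le k'\nu+\frac{\nu^2\rho^4}2.$$
Thus
$$\nu\le2k'/\rho^4\le N.\tag{8}$$

**Light words have almost equal likelihoods.** Fix $\ell$, $j$ and a word $z$. The quantity
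$$X_t=\langle\Pi_\ell^t\bar c(z),\xi_{\ell,j}\rangle=\sum_e\langle e,\bar c(z)\rangle\langle e,\xi_{\ell,j}\rangle$$
is a sum of conditionally standard Gaussians with predictable coefficients. Given all the words, the processes
$$\exp\Big(\pm\frac M\rho X_t-\frac{M^2}{2\rho^2}\|\Pi_\ell^t\bar c(z)\|_2^2\Big)$$
are therefore nonnegative martingales starting at $1$. By the maximal inequality, the probability that $|X_t|>M\rho$ at some time when $z$ is light is at most $2e^{-M^2/2}$. The union bound over $\ell,j,z$ is $2LnKH^{-8}=o(1)$.

Outside this event, every light $z$ satisfies $|\langle\Pi_\ell^t\bar c(z),g_{\ell,j}\rangle|\le3M\rho$, because the planted mean contributes at most $2M\rho$. Consequently,
$$|\ln\mathcal L_\ell^t(z,z')|\le8nM^2\rho=\tfrac1{10}\quad\text{for all }\ell,\text{ all light }z,\text{ and all }z'.\tag{9}$$
Let $B_t\in\mathcal F_t$ be the event that (9) holds at time $t$. We have shown that $\Pr[\bigcap_{t\le q}B_t]=1-o(1)$.

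**One stage per round.** Let $E_t$ be the event that, for every $\ell$ with $t\le\ell<L$, the word $z_\ell$ is light for stage $\ell+1$ at time $t$. The event $E_0$ always holds.

Fix $t<q$ and an outcome of $\mathcal F_t$ in $B_t$. Fix $\ell$ with $t<\ell<L$. Condition further on $E_t$ and on every word except $z_\ell$. By (7), $z_\ell$ then ranges over the words $z$ that are light for stage $\ell+1$ at time $t$, with weights
$$\mathcal L_\ell^t(z_{\ell-1},z)\,\mathcal L_{\ell+1}^t(z,z_{\ell+1}).$$
The first argument of each factor is light, so by (9) the weights lie in $[e^{-1/5},e^{1/5}]$. By (8), each value of $z_\ell$ has conditional probability at most $e^{2/5}/(K-N)\le2/K$.

The set of words that are heavy at time $t+1$ is determined by $\mathcal F_t$ and has size at most $N$. So $z_\ell$ belongs to it with conditional probability at most $2N/K$. Summing over $\ell$ and $t$, and using (2),
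$$\sum_{t<q}\Pr\big[(E_t\cap B_t)\setminus E_{t+1}\big]\le\frac{2L^2N}K\le\frac2H.$$
Hence $\Pr[E_q\cap B_q]=1-o(1)$.

Since $L=q+1$, the event $E_q\cap B_q$ belongs to $\mathcal F_q$. On it, the posterior of $z_L$ is proportional to $\mathcal L_L^q(z_q,\cdot)$, which takes values in $[e^{-1/10},e^{1/10}]$. Any guess of $z_{L,1}$ is then correct with conditional probability at most
$$\frac{e^{1/5}}{1+e^{1/5}}<0.55.$$

Suppose that an algorithm had error at most $1/4$ with probability at least $2/3$ on every game in the family. By (6), the sign of $\hat V(x_{\rm out})$ would equal $z_{L,1}$ with probability at least $2/3-o(1)$. This is a contradiction for large $H$. $\square$

## D Proof of Theorem 3

We use the games of Appendix C and simulate the samples with one extra round of backups. The public rows can be sampled without queries.

By Lemma 1, each hidden row is a known mixture of a point mass and a distribution $p$ on $2N$ states reserved for that row. These sets of states are disjoint, and none contains the target of any of the point masses. One backup can therefore apply a different linear functional to each hidden distribution. This lets us run Lemma 2 on all of them in parallel, with independent seeds. The resulting samples are independent across rows, as the generative model requires.

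There are polynomially many hidden rows, and $N\le H^2$. So $O((m+\ln H)\ln^3H)$ backups produce all the samples, except with probability $o(1)$. The simulated algorithm uses $q+1$ rounds and $k=O((q+m)\ln^4H)$ backups. The hypothesis gives $(q+1)\sqrt k=O(H/\ln^7H)$. Appendix C, applied with these budgets, bounds the probability of guessing $z_{L,1}$ by $0.55+o(1)$, and (6) finishes the proof. $\square$

## E Proof of Theorem 4

Here $\operatorname{val}=\max$. We construct an $h$-halver from tables of size $\tilde O(h)$. In this appendix, $T=T_{b,\beta}$ is arbitrary and $V^*$ is its fixed point.

The first step adapts the total-variance idea of Azar et al. (2013) to the error of an estimate. It does not need independence between rows.

**Lemma 5 (Model step from a small residual).** *Let $\beta\le1-1/h$, $1\le g\le h$ and $m\ge6g\iota$. Let $V$ be fixed, with $\|V-V^*\|\le u$ and $\|TV-V\|\le u/g$. Except with probability $2De^{-\iota}$, the solution of (1) satisfies*
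$$\|V'-V^*\|\le14uh\sqrt{\frac\iota{gm}}.$$

**Proof.** The case $u=0$ is trivial, so assume $u>0$. Functions of the state are viewed as functions of $(s,a)$ when needed. Put
$$e=V^*-V,\qquad f=e+u\in[0,2u],\qquad\zeta=(\hat P-P)e,\qquad\Delta=V^*-b-\beta PV^*.$$
Then $\Delta\ge0$, and every state has an action with $\Delta=0$. The error $V'-V^*$ is the fixed point of the monotone contraction
$$\Psi(W)=\max_a\big(-\Delta+\beta\zeta+\beta\hat PW\big).$$
We will trap this fixed point between $-\phi$ and $\phi$ for an explicit function $\phi$.

For every action, $b+\beta PV-V\le u/g$. This is where we use that there is only one player. It gives $e-\beta Pe\le\Delta+u/g$, and hence
$$f-Pf\le\Delta+\alpha,\qquad\text{where }\alpha=u/g+(1-\beta)u.\tag{10}$$

Let $\theta=\sqrt{g\iota/(12m)}\le1/8$. For a pair $(s,a)$, let $X=f(s')-f(s)$, with $s'$ drawn from its row. Then $|\theta X/u|\le1/4$. Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$,
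$$\mathbb E\exp\big(\pm\theta X/u-\theta^2X^2/u^2\big)\le\exp\big(\pm\theta\,\mathbb EX/u\big).$$
Apply Markov's inequality to the product over the $m$ draws, and take a union bound over signs and pairs. Except with probability $2De^{-\iota}$, every pair satisfies
$$|\zeta|\le\frac\theta u\,\hat{\mathbb E}X^2+\frac{\iota u}{\theta m},$$
where $\hat{\mathbb E}$ is the empirical mean. By (10),
$$\hat{\mathbb E}X^2=\hat Pf^2-f^2+2f(f-\hat Pf)\le\hat Pf^2-f^2+4u(\Delta+\alpha+|\zeta|).$$
Substitute this bound and absorb the term $4\theta|\zeta|\le|\zeta|/2$. Using $8\theta\le1$ and $f^2\le4u^2$, we get
$$|\zeta|\le\Delta+\frac{2\theta}u\big(\beta\hat Pf^2-f^2\big)+c,\qquad c=16\theta u(1-\beta)+\frac{8\theta u}g+\frac{2\iota u}{\theta m}.$$

Let $\phi=c/(1-\beta)-2\theta f^2/u$. The last display says that $\phi-\beta\hat P\phi\ge|\zeta|-\Delta$. Applied to all actions, this gives $\Psi(\phi)\le\phi$. Applied to an action with $\Delta=0$, it gives $\Psi(-\phi)\ge-\phi$. By monotonicity,
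$$|V'-V^*|\le\phi\le\frac c{1-\beta}\le uh\Big(\frac{24\theta}g+\frac{2\iota}{\theta m}\Big)\le14uh\sqrt{\frac\iota{gm}}.\qquad\square$$

The model step does not itself guarantee a small residual, so we obtain one by recursion. A **$g$-smoother** takes any $(b,\beta,V)$ and, with $u=\|V-V^*\|$, returns $W$ such that
$$\|W-V^*\|\le2u,\qquad\|TW-W\|\le4u/g.$$
Returning $V$ is a $1$-smoother. Set $Q=16h$ and $m=\lceil448^2\iota Q\rceil$. Every model step below uses a fresh table of size $m$, and we argue on the event that Lemma 5 holds at each of them.

**From $g$ to $g'=g^{3/4}Q^{1/4}$.** Suppose that we have a $g$-smoother with $g\le Q$, so that $g\le g'\le Q$. Let $T'=T^{V,g'}$, with fixed point $W^\circ$. By Lemma 3, $\|W^\circ-V^*\|\le u$, and so $\|V-W^\circ\|\le2u$. Perform three steps on $T'$.

1. Apply the $g$-smoother to $V$. The result $W_1$ is within $4u$ of $W^\circ$ and has residual at most $8u/g$.
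2. Apply the model step to $W_1$. Lemma 5, with $8u$ in place of $u$ and $g'$ in place of $h$, gives
$$\|W_2-W^\circ\|\le112ug'\sqrt{\frac\iota{gm}}\le\frac{ug'}{4\sqrt{gQ}}=\frac{ug}{4g'}.$$
3. Apply the $g$-smoother to $W_2$. The result satisfies $\|W_3-W^\circ\|\le u/2$ and $\|T'W_3-W_3\|\le u/g'$.

Then $\|W_3-V^*\|\le2u$, and Lemma 3 gives
$$\|TW_3-W_3\|\le\frac u{g'}+\frac{\|W_3-V\|}{g'}\le\frac{4u}{g'}.$$
This is a $g'$-smoother. It uses two calls to the $g$-smoother, two further backups and one further table.

**The halver.** After $j$ levels, the parameter is $Q^{1-(3/4)^j}$. For $j=\lceil\log_{4/3}\log_2Q\rceil$, it is at least $Q/2=8h$. If $\beta\le1-1/h$, the output then satisfies
$$\|W-V^*\|\le h\|TW-W\|\le u/2.$$
This $h$-halver uses $O(2^j)=O(\log^3Q)$ backups and tables. It fails with probability $O(De^{-\iota}\log^3Q)$.

With $\iota=O(\Lambda)$, Lemma 4 gives $O(\Lambda^5H/h)$ backups and $O(\Lambda^6h)$ samples per pair. Lemma 2 replaces the samples by one round of $O(\Lambda^9h)$ backups. Setting $h=\sqrt H$ gives the last claim. $\square$

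## F Limitations

The results count backups and samples. They give no bound on running time, because the model problems are solved offline at no charge. The upper bounds assume exact answers and access to the lookahead value of every action. The lower bounds also apply to the weaker oracle that returns only $TV$.

The hard games have values of constant order at the output state. The lower bounds therefore cover accuracy $\varepsilon\le1/4$, and do not address coarse accuracy proportional to $H$. We have not optimized the logarithmic factors or determined the exact dependence on $\log(1/\varepsilon)$.
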